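\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,mathtools,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newcommand{\bits}{\{0,1\}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Fp}{\mathbb F_p}
\newcommand{\Ex}{\mathbb E}
\newcommand{\odd}[1]{\langle #1\rangle}
\newcommand{\wt}{\widetilde}
\newcommand{\rev}{\mathrm{rev}}
\title{Embedding histograms determine binary received words\\ up to reversal and complementation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The embedding histogram of a binary word $y$ at radius $k$ records, for each $t$, how many words of length $|y|+k$ contain $y$ exactly $t$ times as a subsequence. Under uniform transmission it is the unlabelled posterior of the $k$-deletion channel. We prove that these histograms determine $y$ up to reversal and complementation, as conjectured by Menon and Singh. For each received length $n\ge5$, one radius of size polynomial in $n$ suffices for all words. For every large $n$, some inequivalent words have equal histograms at all radii up to a positive constant times $n$. The proof continues the histogram $p$-adically to transmitted length $-2$, where it becomes a signed value distribution of a polynomial in two variables. As a consequence, the input R\'enyi entropy of any fixed positive transcendental order determines the received word, up to the same symmetries, at every sufficiently large radius. The corresponding statement for Shannon entropy remains open.
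\end{abstract}

\section{Introduction}
We prove that the posterior distributions of the binary deletion channels, stripped of their labels, identify the received word up to its obvious symmetries. Suppose that a uniformly random word loses exactly $k$ symbols and that $y$ is received. The posterior probability of an input is proportional to the number of embeddings of $y$ in it. Every entropy of the posterior is therefore a function of the histogram of these numbers. Reversing or complementing $y$ leaves the histogram unchanged. The question is whether the histograms forget anything else about $y$.

Atashpendar, Roscoe and Ryan~\cite{ARR} asked how the posterior entropy depends on the received word. For one and two deletions the dependence has been described through run lengths by Atashpendar et al.~\cite{Clustering} and by Singhvi, Sabary, Bar-Lev and Yaakobi~\cite{Singhvi}. For a fixed word and many deletions, its leading term is an autocorrelation coefficient~\cite{Hidden}, which comes from the moment analysis of Flajolet, Szpankowski and Vall\'ee~\cite{FSV}. Ma and Zhang~\cite{MZ} recently found the entropy maximizers for two errors. They also computed the histograms of alternating words for three deletions and for any number of insertions, and connected this subject with the enumeration of words by subsequence frequency.

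In that enumeration, Menon and Singh~\cite{MS} call two binary words \emph{strongly Wilf-equivalent} if, for every $N$ and $t$, equally many words of length $N$ contain them exactly $t$ times. They call two words \emph{trivially equivalent} if they are related by reversal and complementation. Their Conjecture~5.2 reads:
\begin{quote}
``Two binary words $p$ and $q$ are strongly Wilf-equivalent if and only if they are trivially equivalent.''
\end{quote}
They show that strongly Wilf-equivalent words have the same length and the same multiset of run lengths, and they verify the conjecture by computer through length thirteen. They also give the counts explicitly for $t\le4$. Bruda~\cite{Bruda} shows that, for a nonconstant word and fixed positive $t$, the count is eventually polynomial in $N$.

We prove the conjecture at every length. For words of length $n\ge5$ we prove more: a single histogram, at a radius polynomial in $n$, separates all the trivial equivalence classes. We also show that a radius at least linear in $n$ is necessary. In entropy terms, one R\'enyi entropy of suitable order is a complete invariant of the class. Our argument does not give this conclusion for Shannon entropy.

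The proof avoids computing any histogram at a positive length. The moments of the embedding count are polynomials in the transmitted length, so they can be evaluated at negative lengths. At length $-2$, the average over all inputs is replaced by a signed sum over words with two alternating blocks, in which one letter has been inverted. On these words the embedding count is an explicit polynomial in the two block lengths. A congruence transfers this description to actual histograms. We then recover the word from the signed distribution of the polynomial modulo the square of a prime.

Several tools are classical. Embedding counts extend to the free group through the Magnus expansion~\cite{Magnus}. Pin and Silva~\cite{PinSilva} develop Mahler expansions for functions on words, and Claesson~\cite{Claesson} proves a different reciprocity theorem for subword counts. Our treatment of sums modulo $p^2$ is the usual stationary-phase calculation~\cite[Chapter 12]{IK}. The linear lower bound uses the self-matching idea behind synchronization strings~\cite{HS,CHLSW}.

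As in~\cite{MZ}, the letter $n$ denotes the received length and $k$ the number of deletions. The transmitted length is $N=n+k$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

\section{Embedding histograms and the main theorems}
An \emph{embedding} of $y\in\bits^n$ in a word $x$ is a strictly increasing map $\pi$ from $\{1,\ldots,n\}$ to the positions of $x$ such that $x_{\pi(i)}=y_i$ for all $i$. Write $e(y,x)$ for the number of embeddings. The \emph{histogram} $B_k(y)$ of $y$ at radius $k$ is the sequence
\[
 B_k(y;t)=\#\{x\in\bits^{n+k}:e(y,x)=t\}\qquad(t\ge0).
\]
Reversal $y\mapsto y^{\rev}$ and complementation $y\mapsto\overline y$ generate a group of four \emph{symmetries}. Words in the same orbit are called \emph{equivalent}. Applying a symmetry to both $x$ and $y$ shows that equivalent words have equal histograms.

\begin{theorem}\label{thm:main}
Let $y,y'\in\bits^n$, where $n\ge1$.
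\begin{enumerate}
\item We have $B_k(y)=B_k(y')$ for all $k\ge0$ if and only if $y$ and $y'$ are equivalent.
\item There is an absolute constant $C_0$ with the following property. Let $n\ge5$, let $p\ge C_0n^{11}$ be prime, and let $k\ge1$ satisfy
\[
 n+k\equiv-2\pmod{p^6}.
\]
If $B_k(y)=B_k(y')$ for this one radius $k$, then $y$ and $y'$ are equivalent.
\end{enumerate}
\end{theorem}
The first part is the Menon--Singh conjecture. By Bertrand's postulate, the second part applies to some $k=O(n^{66})$. We have not optimized this exponent, but it cannot be reduced below one.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ such that, for every sufficiently large $n$, some inequivalent words $y,y'\in\bits^n$ satisfy $B_k(y)=B_k(y')$ for all $k\le c_0n$.
\end{theorem}

Choosing the $k$ unused positions and their symbols gives $\sum_xe(y,x)=Z_k$, where $Z_k=2^k\binom{n+k}k$. If the input and the set of deleted positions are uniform and independent, the posterior probability of $x$ is $e(y,x)/Z_k$. For $\alpha>0$ with $\alpha\ne1$, the input R\'enyi entropy is
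\[
 H_k^{\alpha}(y)=\frac1{1-\alpha}\log\sum_{x\in\bits^{n+k}}\left(\frac{e(y,x)}{Z_k}\right)^{\alpha}.
\]
We say that a function on $\bits^n$ \emph{separates classes} if it takes different values on inequivalent words.

\begin{corollary}\label{cor:renyi}
The input R\'enyi entropies have the following properties.
\begin{enumerate}
\item For each $n\ge1$ there is a finite set $\mathcal A_n$ of algebraic numbers, containing $1$, such that for every positive $\alpha\notin\mathcal A_n$ the function $H_k^\alpha$ separates classes for all $k\ge k_0(n,\alpha)$.
\item If $n$ and $k$ are as in Theorem~\ref{thm:main}(2), then $H_k^{1+1/D}$ separates classes for every integer $D\ge n+k$.
\end{enumerate}
\end{corollary}

\section{The histogram at length minus two}
\subsection{A polynomial for two alternating blocks}
Let $G$ be the free group on $a_0,a_1$, and identify a binary word $x$ with $a_{x_1}\cdots a_{x_N}$. The Magnus homomorphism sends $a_0$ to $1+A_0$ and $a_1$ to $1+A_1$, in the ring of integer power series in noncommuting variables $A_0,A_1$. For $g\in G$, define $e(y,g)$ as the coefficient of $A_{y_1}\cdots A_{y_n}$ in the image of $g$. On binary words this is the embedding count. Put
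\[
 g_i=(a_0^{-1}a_1)^ia_0^{-1}\qquad(i\ge0).
\]

Let $z_\ell$ be the number of zeros among the first $\ell$ symbols of $y$. Put $z=z_n$ and $\sigma_y=(-1)^z$, and define
\begin{equation}\label{eq:E}
 E_y(X,Y)=\sigma_y\sum_{\ell=0}^n\binom{X+z_\ell}{\ell}\binom{Y+z-z_\ell}{n-\ell}.
\end{equation}
The denominators of its coefficients have no prime factor larger than $n$. With $\varepsilon_\ell=1-y_{n-\ell}$, also put
\begin{equation}\label{eq:f}
 f_y(\theta)=\sum_{\ell=0}^{n-1}\varepsilon_\ell\binom{n-1}{\ell}\theta^\ell(1-\theta)^{n-1-\ell},
 \qquad F_y(\theta)=f_y(\theta)+z-\frac{n-1}2.
\end{equation}

\begin{lemma}\label{lem:poly}
For all $i,j\ge0$ we have $e(y,g_ig_j)=E_y(i,j)$. Moreover
\begin{equation}\label{eq:sym}
 E_{y^{\rev}}(X,Y)=E_y(Y,X),\qquad E_{\overline y}(X,Y)=E_y(-1-X,-1-Y).
\end{equation}
With $L=X+Y$ and $\theta=Y/L$,
\begin{equation}\label{eq:top}
 \sigma_yE_y=\frac{L^n}{n!}+\frac{L^{n-1}F_y(\theta)}{(n-1)!}+\text{terms of degree at most }n-2.
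\end{equation}
\end{lemma}
\begin{proof}
For a commuting variable $s$, the Magnus image of $\sum_is^ig_i$ is $(1-s+A_0-sA_1)^{-1}$. If a word $u$ has length $\ell$ and $b$ zeros, its coefficient in this series is $(-1)^bs^{\ell-b}(1-s)^{-\ell-1}$. Hence
\[
 e(u,g_i)=(-1)^b\binom{i+b}{\ell}.
\]
Summing over the factorizations of $y$ into a prefix and a suffix gives the first assertion. The reversal identity is immediate from~\eqref{eq:E}. The complementation identity follows from $\binom{-1-X+b}{\ell}=(-1)^\ell\binom{X+\ell-b}{\ell}$.

The part of degree $n$ in $\sigma_yE_y$ is $L^n/n!$ by the binomial theorem. For $1\le i\le n$, the coefficient of $X^{i-1}Y^{n-i}/((i-1)!(n-i)!)$ comes from the summands $\ell=i$ and $\ell=i-1$. It equals
\[
 \Bigl(z_i-\frac{i-1}2\Bigr)+\Bigl(z-z_{i-1}-\frac{n-i}2\Bigr)=z-\frac{n-1}2+\varepsilon_{n-i}.
\]
This proves~\eqref{eq:top}.
\end{proof}

\subsection{A reciprocity congruence}
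\begin{lemma}\label{lem:recip}
Let $p>4n$ be prime, and let $N\ge0$ satisfy $N\equiv-2\pmod{p^6}$. For every function $\varphi:\Z\to\Z$ of period $p^2$,
\begin{equation}\label{eq:recip}
 2^{-N}\sum_{x\in\bits^N}\varphi(e(y,x))\equiv\sum_{0\le i,j<p^2}(-1)^{i+j}\varphi(E_y(i,j))\pmod{p^4}.
\end{equation}
\end{lemma}
\begin{proof}
Let $R$ be the ring of rationals with denominator prime to $p$. Extend functions on $G$ linearly to the group ring $R[G]$. Put
\[
 \psi(g)=\varphi(e(y,g)),\qquad q=a_0^{-1}a_1,\qquad
 \mu=\frac{a_0+a_1}2,\qquad \nu=\sum_{i=0}^{p^2-1}(-1)^ig_i.
\]
The two sides of~\eqref{eq:recip} are $\psi(\mu^N)$ and $\psi(\nu^2)$. Let $I$ be the ideal spanned by the elements $g-1$, and let $J$ be the two-sided ideal generated by $p^4$, $I^{p^3}$ and $q^{p^2}-1$. We first show that $\psi$ vanishes modulo $p^4$ on $J$.

The Magnus image of $I^{n+1}$ has no terms of degree at most $n$, so $e(y,\cdot)$ vanishes on $I^{n+1}$. The ring homomorphism induced by $g\mapsto g\otimes g$ sends $I$ into $I\otimes R[G]+R[G]\otimes I$. Thus, if two functions vanish on $I^{d+1}$ and $I^{d'+1}$, their pointwise product vanishes on $I^{d+d'+1}$. In particular $\binom{e(y,\cdot)}r$ vanishes on $I^{nr+1}$.

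Let $\Delta$ be the forward difference operator. Modulo $p$, the operator $\Delta^{p^2}$ is the shift by $p^2$ minus the identity. Hence $\Delta^{p^2}\varphi$ is $p$ times an integer function of period $p^2$. Repeating this gives $\Delta^{4p^2}\varphi\equiv0\pmod{p^4}$, and Newton's formula yields
\[
 \varphi(t)\equiv\sum_{r<4p^2}\Delta^r\varphi(0)\binom tr\pmod{p^4}\qquad(t\in\Z).
\]
Since $4np^2<p^3$, the function $\psi$ vanishes modulo $p^4$ on $I^{p^3}$. Next, $p^2$ divides $\binom{p^2}r$ for $1\le r\le n$. The Magnus image of $q^{p^2}$ is therefore $1$ modulo $p^2$ and terms of degree greater than $n$. It follows that $\psi(gq^{p^2}g')=\psi(gg')$ for all $g,g'\in G$. This proves the claim about $J$.

We have $\mu-1\in I$, and $p^4$ divides $\binom{p^6}r$ for $1\le r<p^3$. Hence $\mu^{p^6}\equiv1$ modulo $J$. Since $p^2$ is odd, we also have
\begin{equation}\label{eq:inverse}
 \nu\mu=\frac12\sum_{i=0}^{p^2-1}(-q)^i(1+q)=\frac{1+q^{p^2}}2\equiv1\pmod J.
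\end{equation}
Consequently $\nu^2\equiv\nu^2\mu^{N+2}\equiv\mu^N$ modulo $J$, which proves~\eqref{eq:recip}.
\end{proof}

For example, the mean of $e(01,x)$ is $\binom N2/4$, whose value at $N=-2$ is $3/4$. Here $E_{01}=-\binom{X+1}2-(X+1)Y-\binom{Y+1}2$. Its alternating sum over $0\le X,Y<p^2$ is $3(1-p^4)/4$, in agreement with the lemma reduced modulo $p^2$.

\subsection{Local sums}
Fix a prime $p>4n$, and put $\zeta=\exp(2\pi\sqrt{-1}/p^2)$. For $\xi\in\Fp^2$ and $\lambda\in\Z$, define
\[
 T_y(\xi,\lambda)=\sum_{\substack{0\le i,j<p^2\\(i,j)\equiv\xi\ (\mathrm{mod}\ p)}}(-1)^{i+j}\zeta^{\lambda E_y(i,j)}.
\]
Let reversal and complementation act on the plane by the substitutions in~\eqref{eq:sym}. For $u\in\Fp$, let $\odd u$ be the absolute value of the unique odd integer in $(-p,p]$ that represents $u$. Thus $\odd1=1$, $\odd0=p$ and $\odd{-u}=\odd u$.

\begin{lemma}\label{lem:local}
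The local sums have the following properties.
\begin{enumerate}
\item Applying the same symmetry to $y$ and $\xi$ leaves $T_y(\xi,\lambda)$ unchanged.
\item If $2\lambda\nabla E_y(\xi)=(u,u')$ in $\Fp^2$, then
\begin{equation}\label{eq:size}
 \frac{p^2}{3\odd u\odd{u'}}\le|T_y(\xi,\lambda)|\le\frac{p^2}{\odd u\odd{u'}}.
\end{equation}
\item If $B_k(y)=B_k(y')$ and $n+k\equiv-2\pmod{p^6}$, then for all $c\in\Fp$ and $\lambda\in\Z$,
\begin{equation}\label{eq:balance}
 \sum_{\xi:\,E_y(\xi)=c}T_y(\xi,\lambda)=\sum_{\xi:\,E_{y'}(\xi)=c}T_{y'}(\xi,\lambda).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
The first part follows from~\eqref{eq:sym}, because $i\mapsto p^2-1-i$ preserves parity.

For the second part, represent $\xi$ by $(i_0,j_0)$ with $0\le i_0,j_0<p$. Taylor's formula gives
\[
 E_y(i_0+pi,j_0+pj)\equiv E_y(i_0,j_0)+p\,(i,j)\cdot\nabla E_y(\xi)\pmod{p^2}.
\]
Up to a factor of modulus one, $T_y(\xi,\lambda)$ is therefore a product of two sums $\sum_{i<p}(-\omega)^i=2/(1+\omega)$, with $\omega$ a $p$th root of unity. In the first sum $\omega=-\exp(\pm\pi\sqrt{-1}\odd u/p)$. Its modulus is $1/\sin(\pi\odd u/(2p))$, which lies between $2p/(\pi\odd u)$ and $p/\odd u$. The second sum is the same with $u'$ in place of $u$. Since $4/\pi^2>1/3$, we obtain~\eqref{eq:size}.

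For the third part, let $b_y(t)$ be the right side of~\eqref{eq:recip} when $\varphi$ is the indicator of the class $t$ modulo $p^2$. By~\eqref{eq:top}, the polynomial $E_y-t$ has degree $n$ over $\Fp$, so it has at most $np$ zeros in $\Fp^2$. Hence $|b_y(t)|\le np^3<p^4/2$. Lemma~\ref{lem:recip} now gives the equality of integers $b_y(t)=b_{y'}(t)$. The left side of~\eqref{eq:balance} is the sum of $b_y(t)\zeta^{\lambda t}$ over the classes $t$ that reduce to $c$, and the right side is the same sum for $y'$.
\end{proof}

\section{The comparison of two words}
By~\eqref{eq:size}, a term of~\eqref{eq:balance} is large when its scaled gradient has small odd coordinates. A large term must be balanced by other large terms. We show that, apart from the terms supplied by symmetries, too few points have both the required value and the required gradient.

In this section $n\ge5$ and $p\ge C_0n^{11}$, except in the final treatment of small lengths. All implied constants are absolute. Polynomials are taken over an algebraic closure $K$ of $\Fp$. We use three standard results.
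\begin{description}
\item[B\'ezout's inequality.] The degrees of the irreducible components of the common zero set of polynomials of degrees at most $d_1,\ldots,d_s$ sum to at most $d_1\cdots d_s$; see~\cite[Section 12.3]{Fulton}. Consequently an affine curve of degree $d$ has at most $dp$ points over $\Fp$. On an irreducible curve of degree $d$, a quotient of polynomials of degree at most $d'$ is a function of degree at most $dd'$. If $dd'<p$ and its differential vanishes, it is therefore constant.
\item[The Bertini--Krull theorem.] Let $h_1,h_2\in K[X,Y]$ be coprime. Suppose that $h_1/h_2$ is nonconstant and is not of the form $R(g)$ with $g\in K(X,Y)$ and $R\in K(t)$ of degree at least two. Then $h_2-\kappa h_1$ is irreducible for all but finitely many $\kappa\in K$; see~\cite{Bodin}.
\item[Weil's bound.] If $R\in\Fp(t)$ is nonconstant of degree at most $n<p$, then the sum of $\exp(2\pi\sqrt{-1}R(t)/p)$ over all $t\in\Fp$ other than the poles is $O(n\sqrt p)$; see~\cite{Moreno}.
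\end{description}

\subsection{Affine equivalences}
Expanding~\eqref{eq:f} in powers of $\theta$ gives
\begin{equation}\label{eq:taylor}
 f_y(\theta)=\sum_{\ell=0}^{n-1}\binom{n-1}{\ell}(\Delta^\ell\varepsilon)_0\,\theta^\ell.
\end{equation}
Thus $f_y$ determines $y$, also over $K$. Its degree is that of the polynomial interpolating $\ell\mapsto\varepsilon_\ell$ on $0,\ldots,n-1$. That polynomial takes one of the values $0,1$ at least $n/2$ times. Hence
\begin{equation}\label{eq:degree}
 \deg F_y=\deg f_y\ge n/2\qquad\text{if $y$ is nonconstant}.
\end{equation}

We shall encounter affine maps which, in the coordinates $(L,Y)$, have the form
\begin{equation}\label{eq:affine}
 \Psi(L,Y)=(L/m+\beta_1,\ \eta Y/m+\beta_2),\qquad m\eta\ne0.
\end{equation}
For such a map and any $w\in\bits^n$, equation~\eqref{eq:top} gives
\begin{equation}\label{eq:composed}
 E_w\circ\Psi=\sigma_wm^{-n}\left(\frac{L^n}{n!}+\frac{mL^{n-1}\bigl(\beta_1+F_w(\eta\theta)\bigr)}{(n-1)!}\right)+\text{lower terms}.
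\end{equation}
Call a triple $(y,w,m)$ \emph{admissible} if $y,w\in\bits^n$ are nonconstant and end in $1$, the last run of $y$ has length at most $n/2$, and $m\in\Fp\setminus\{0,2,1/2\}$.

\begin{lemma}\label{lem:affine}
Let $(y,w,m)$ be admissible, and let $\Psi$ have the form~\eqref{eq:affine}. If $E_w\circ\Psi=E_y$, then $w=y$ and $\Psi$ is the identity.
\end{lemma}
\begin{proof}
Comparing~\eqref{eq:composed} with~\eqref{eq:top} gives $m(\beta_1+F_w(\eta\theta))=F_y(\theta)$. Since $f_y(0)=f_w(0)=0$,
\begin{equation}\label{eq:scaled}
 mf_w(\eta\theta)=f_y(\theta).
\end{equation}
Let $r$ be the length of the last run of $y$. Then $r+2\le n-1$. The differences $(\Delta^\ell\varepsilon)_0$ vanish for $\ell<r$, and for $\ell=r,r+1,r+2$ they equal
\[
 1,\qquad \varepsilon_{r+1}-(r+1),\qquad \varepsilon_{r+2}-(r+2)\varepsilon_{r+1}+\binom{r+2}2.
\]
Write $\wt\varepsilon_\ell=1-w_{n-\ell}$. By~\eqref{eq:taylor} and~\eqref{eq:scaled}, the last run of $w$ also has length $r$, and
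\[
 m\eta^r=1,\qquad \eta(r+1-\wt\varepsilon_{r+1})=r+1-\varepsilon_{r+1}.
\]

Suppose that $\varepsilon_{r+1}\ne\wt\varepsilon_{r+1}$. Exchanging the words inverts $m$ and $\eta$ and preserves admissibility, so we may assume that $\varepsilon_{r+1}=0$. Then $\eta=(r+1)/r$, and the coefficient of $\theta^{r+2}$ gives
\[
 (r+1)^2\,\wt\varepsilon_{r+2}-r^2\varepsilon_{r+2}=\binom{r+2}2.
\]
Since $p>2n^2$, this holds over the integers. Its only solution with $r\ge1$ is $\varepsilon_{r+2}=\wt\varepsilon_{r+2}=r=1$. This gives $m=1/2$, which is excluded.

Therefore $\eta=m=1$, so $f_w=f_y$ and $w=y$. It follows that $\beta_1=0$. In the coordinates $(L,Y)$, the degree of $E_y$ in $Y$ is positive and less than $p$. Invariance under translation of $Y$ by $\beta_2$ then forces $\beta_2=0$.
\end{proof}

\subsection{Matching values and gradients}
For a nonconstant word $y$, abbreviate $E=E_y$ and $F=F_y$. Taking partial derivatives in the coordinates $(X,Y)$, put
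\[
 \tau=\partial_XE,\qquad v=\frac{\partial_YE}{\partial_XE},\qquad\text{so that}\qquad dE=\tau\,(dX+v\,dY).
\]
Define polynomials $\Theta$ and $Q$, of degrees at most $2n$ and $3n$, by
\[
 dE\wedge d\tau=\Theta\,dX\wedge dY,\qquad dE\wedge dv=Q\tau^{-2}\,dX\wedge dY.
\]

\begin{lemma}\label{lem:pencil}
The polynomials $\Theta$ and $Q$ are nonzero. There are coprime polynomials $h_1,h_2$, of degrees $s-1$ and $s$ with $s\ge\deg F$, such that $v\in K(h_1/h_2)$ and $h_2-\kappa h_1$ is irreducible for all but finitely many $\kappa$. If $s=\deg F$, their leading forms can be taken to be $L^{s-1}F'(\theta)$ and $L^s$.
\end{lemma}
\begin{proof}
Expand rational functions in powers of $1/L$, with coefficients in $K(\theta)$. From~\eqref{eq:top},
\begin{equation}\label{eq:slope}
\begin{aligned}
 \sigma_y(n-1)!\,\tau&=L^{n-1}+\bigl((n-1)F-\theta F'\bigr)L^{n-2}+\cdots,\\
 v&=1+F'L^{-1}+\cdots.
\end{aligned}
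\end{equation}
Up to nonzero constants, the leading terms of $dE\wedge d\tau$ and $dE\wedge dv$ are
\[
 (\theta F')'L^{2n-3}\,dL\wedge d\theta\qquad\text{and}\qquad F''L^{n-2}\,dL\wedge d\theta.
\]
Both are nonzero, because $2\le\deg F<p$.

Choose a rational function $h=h_1/h_2$ of least degree with $v\in K(h)$. Degrees multiply under composition, so Bertini--Krull applies to $h$ and to all its M\"obius transforms. The order of vanishing in $1/L$ restricts to a valuation of $K(h)$ in which $v-1$ has order one. After a M\"obius transformation, $h$ also has order one. After scaling, it has the same leading term as $v-1$. With $d=\deg F$, the ratio of the leading forms of $h_1$ and $h_2$ is then
\[
 \frac{L^{d-1}F'(Y/L)}{L^d}.
\]
This fraction is in lowest terms, which proves the remaining assertions.
\end{proof}

Let $(y,w,m)$ be admissible. We mark the objects attached to $w$ with a tilde and regard them as functions of a second point $\wt\xi=(\wt X,\wt Y)$. Define
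\[
 S(w,m)=\bigl\{(\xi,\wt\xi)\in K^4:\ \tau\Theta\ne0,\quad \wt E=E,\quad \wt\tau=m\tau\bigr\}.
\]
The Jacobian of the two equations with respect to $\xi$ is $m\Theta\ne0$. Hence $S(w,m)$ is a smooth surface, and its projection to the $\wt\xi$-plane is \'etale. Call one of its points \emph{degenerate} if $dv\wedge d\wt v$ vanishes on the tangent plane there. Call it \emph{trivial} if $w=y$ and $\wt\xi=\xi$.

\begin{lemma}\label{lem:rigid}
If every point of an irreducible component $S$ of $S(w,m)$ is degenerate, then every point of $S$ is trivial.
\end{lemma}
\begin{proof}
We show that $\wt\xi$ is an affine function of $\xi$ along the curves where $v$ is constant. We then show that these affine maps identify the two polynomials.

On $S$ we have $\wt\Theta\,d\wt X\wedge d\wt Y=m\Theta\,dX\wedge dY$, and the left side is not identically zero. Thus both projections are \'etale on a dense open set $S^\circ\subseteq S$. Shrink this set so that $Q$, $\wt Q$, $\wt\Theta$, $h_1$, $h_2$, $v-1$ and $\wt v-1$ have no zeros on it. Degeneracy gives
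\[
 d\wt v=\rho\,dv,\qquad \rho=\frac{dE\wedge d\wt v}{dE\wedge dv}=\frac{\wt Q\,\Theta}{mQ\,\wt\Theta}\ne0.
\]
Since $dE=d\wt E$ and $\wt\tau=m\tau$, we also have
\[
 dX+v\,dY=m\,(d\wt X+\wt v\,d\wt Y).
\]
Exterior differentiation of these two identities gives $d\rho\wedge dv=0$ and $dv\wedge(dY-m\rho\,d\wt Y)=0$. Consequently the differential of each of the four functions
\begin{equation}\label{eq:integrals}
 \wt v,\qquad \rho,\qquad Y-m\rho\wt Y,\qquad X+vY-m(\wt X+\wt v\wt Y)
\end{equation}
is a multiple of $dv$. Each function is a quotient of polynomials of degree at most $6n$.

For all but finitely many $\kappa$, the polynomial $P_\kappa=h_2-\kappa h_1$ is irreducible and its zero set $\Gamma_\kappa$ meets the open image of $S^\circ$. For such a $\kappa$, choose an irreducible component $C_\kappa$ of the preimage of $\Gamma_\kappa$ in $S^\circ$. It is a curve with dense image in $\Gamma_\kappa$, and $v$ has a constant value $v_0$ on it. Its closure is a component of the zero set of $\wt E-E$, $\wt\tau-m\tau$ and $\partial_YE-v_0\tau$, so it has degree at most $n^3$. Since $6n^4<p$, all the functions~\eqref{eq:integrals} are constant on $C_\kappa$.

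Let $\wt v_0$ be the value of $\wt v$. The last two functions in~\eqref{eq:integrals} now give $\wt\xi=\Psi_\kappa(\xi)$ on $C_\kappa$, for an invertible affine map $\Psi_\kappa$ of the plane. Under this map $\wt Y$ depends only on $Y$, and
\begin{equation}\label{eq:linear}
 X+v_0Y=m(\wt X+\wt v_0\wt Y)+\text{constant}.
\end{equation}
Since $v_0\ne1$, the leading form of $\partial_YE-v_0\tau$ is a nonzero multiple of $L^{n-1}$. The only point at infinity of $\Gamma_\kappa$ is therefore the direction $L=0$. The same holds for $\Psi_\kappa(\Gamma_\kappa)$, because $\wt v_0\ne1$. Hence $\Psi_\kappa$ preserves this direction, and $\wt L=\wt X+\wt Y$ depends only on $L$. Writing the left side of~\eqref{eq:linear} as $L+(v_0-1)Y$ shows that $\wt L-L/m$ is constant. Thus $\Psi_\kappa$ has the form~\eqref{eq:affine}, with $\eta,\beta_1,\beta_2$ depending on $\kappa$.

Put $D_\kappa=\wt E\circ\Psi_\kappa-E$. This polynomial vanishes on $\Gamma_\kappa$. By~\eqref{eq:linear} and $\wt\tau=m\tau$, both its partial derivatives vanish there too. Hence
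\[
 P_\kappa^2\ \text{ divides }\ D_\kappa.
\]
We claim that $D_\kappa\ne0$ for only finitely many $\kappa$. Suppose that $D_\kappa\ne0$. Then $2s\le n$, so~\eqref{eq:degree} forces $s=\deg F=n/2$, and $D_\kappa=\gamma P_\kappa^2$ for a constant $\gamma\ne0$. By~\eqref{eq:composed}, the terms of degree $n$ give $\gamma=(\sigma_wm^{-n}-\sigma_y)/n!$, which does not depend on $\kappa$. The terms of degree $n-1$ then give
\[
 \beta_1+F_w(\eta\theta)=A(\theta)+\gamma_1\kappa F'(\theta),
\]
where the polynomial $A$ and the constant $\gamma_1\ne0$ do not depend on $\kappa$. Since $\deg F_w\ge n/2>\deg F'$, the leading coefficient on the left allows only finitely many values of $\eta$. Since $F'$ is nonconstant, each of these determines $\kappa$. This proves the claim.

For infinitely many $\kappa$ we thus have $D_\kappa=0$. Lemma~\ref{lem:affine} shows that $w=y$ and that $\wt\xi=\xi$ on infinitely many distinct curves $C_\kappa$. Their union is dense in the irreducible surface $S$.
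\end{proof}

\begin{corollary}\label{cor:count}
Let $(y,w,m)$ be admissible. The surface $S(w,m)$ has at most $6n^3p$ nontrivial degenerate points over $\Fp$. It has at most $n^4$ nondegenerate points with any prescribed values of $v$ and $\wt v$.
\end{corollary}
\begin{proof}
Degeneracy is the vanishing of the Jacobian of $(\wt E-E,\ \wt\tau-m\tau,\ v,\ \wt v)$. After multiplication by $\tau^2\wt\tau^2$, this Jacobian is a polynomial of degree at most $6n$. Consider its common zero set with $\wt E-E$ and $\wt\tau-m\tau$. By Lemma~\ref{lem:rigid}, every component through a nontrivial degenerate point has dimension at most one. These components have total degree at most $6n^3$, which gives the first bound. A nondegenerate point with prescribed $v$ and $\wt v$ is an isolated solution of four polynomial equations of degree at most $n$. This gives the second bound.
\end{proof}

\subsection{The count and the small lengths}
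\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Suppose that $B_k(y)=B_k(y')$ and that $y,y'$ are inequivalent. If all $n$-element sets of positions of $x$ spell the same word, then any two adjacent symbols of $x$ agree, because $k\ge1$. Thus the multiplicity $\binom{n+k}n$ occurs exactly when the received word is constant. The two constant words are equivalent, so both $y$ and $y'$ are nonconstant.

After applying a symmetry, we may assume that $y$ ends in $1$ and that its last run has length at most $n/2$. Let $\mathcal W$ be the set of words that end in $1$ and are equivalent to $y$ or $y'$. It has at most four elements. Put
\[
 V=n\sqrt p\,(\ln p)^2.
\]
Call $\xi\in\Fp^2$ a \emph{peak} if $\tau(\xi)\Theta(\xi)\ne0$ and $\odd{v(\xi)}\le V$. We first show that, if $C_0$ is large enough,
\begin{equation}\label{eq:peaks}
 \#\{\text{peaks}\}\ge pV/4.
\end{equation}
We have $v-1=(\partial_YE-\partial_XE)/\tau$. By~\eqref{eq:slope}, the numerator is a nonzero polynomial of degree $n-2$, while $\tau$ has degree exactly $n-1$ on each line $Y=j$. So $v$ is nonconstant on all but at most $n$ of these lines. The set $\{u:\odd u\le V\}$ is an arithmetic progression in $\Fp$ with between $V-1$ and $V+1$ terms. The absolute values of the normalized Fourier coefficients of its indicator sum to $O(\ln p)$. By Weil's bound, each of the remaining lines contains $V+O(n\sqrt p\ln p)\ge V/2$ points with $\odd v\le V$. Removing the at most $3np$ zeros of $\tau\Theta$ gives~\eqref{eq:peaks}.

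A \emph{partner} of a peak $\xi$ is a pair $(w,\wt\xi)\in\mathcal W\times\Fp^2$, other than $(y,\xi)$, such that
\[
 E_w(\wt\xi)=E_y(\xi)\qquad\text{and}\qquad
 \nabla E_w(\wt\xi)=\tau(\xi)\,(m,m')\quad\text{with }\odd m\le\odd{m'}.
\]
Fix a peak $\xi$. Apply~\eqref{eq:balance} with $c=E_y(\xi)$ and with $\lambda$ chosen so that $2\lambda\tau(\xi)=1$. By~\eqref{eq:size}, the term indexed by $(y,\xi)$ has modulus at least $p^2/(3V)$. All terms indexed by its images under symmetries have the same value. They all occur on the left, since $y'$ is inequivalent to $y$. The moduli of the other terms on the two sides must therefore sum to at least $p^2/(3V)$.

The index of each of these other terms can be carried to a partner by a symmetry. First reverse, if necessary, to arrange $\odd m\le\odd{m'}$. Then complement, if necessary, to make the word end in $1$; this only changes the sign of the gradient. Each partner arises from at most four terms. Lemma~\ref{lem:local} gives
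\[
 \sum_{\text{partners of }\xi}\frac1{\odd m\odd{m'}}\ge\frac1{12V}.
\]
There are at most $4np$ partners. Those with $\odd m\ge p/3$ contribute at most $36n/p$, which is at most $1/(24V)$ for large $C_0$. Hence every peak satisfies
\begin{equation}\label{eq:need}
 \sum_{\substack{\text{partners of }\xi\\ \odd m<p/3}}\min\left\{1,\frac{24V}{\odd m\odd{m'}}\right\}\ge1.
\end{equation}

Now sum~\eqref{eq:need} over all peaks. The condition $\odd m<p/3$ excludes $m=0,2,1/2$. Thus $(y,w,m)$ is admissible, and $(\xi,\wt\xi)$ is a nontrivial point of $S(w,m)$ with $\wt v=m'/m$. By Corollary~\ref{cor:count}, the nondegenerate points contribute at most
\[
 4(V+1)n^4\cdot24V\Bigl(\sum_{u\in\Fp}\frac1{\odd u}\Bigr)^2=O\bigl(n^4V^2(\ln p)^2\bigr).
\]
Since $\odd{m'}\ge\odd m$, the degenerate points contribute at most
\[
 4\cdot6n^3p\sum_{m\in\Fp}\min\left\{1,\frac{24V}{\odd m^2}\right\}=O\bigl(n^3p\sqrt V\bigr).
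\]
Comparing with~\eqref{eq:peaks} and dividing by $pV$, we obtain
\[
 \frac14\le O\left(\frac{n^5(\ln p)^4}{p^{1/2}}+\frac{n^{5/2}}{p^{1/4}}\right)
 =O\bigl(p^{-1/22}(\ln p)^4+p^{-1/44}\bigr),
\]
where we used $n\le p^{1/11}$. This is false when $C_0$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Only $n\le4$ remains. For $t\ge2$, the number $B_1(y;t)$ counts the runs of length $t-1$, so radius one gives the multiset of run lengths~\cite[Lemma 3.6]{MS}. For $n\le4$ this separates all classes except those of $0010$ and $0110$. By the run identity in~\cite[Lemma 3.1]{MZ}, the sums $\sum_{t\ge1}B_2(y;t)\,t\log t$ for these two words differ by $3\log3+5\log5-16\ne0$.
\end{proof}

\section{Linear radii: indistinguishable words}
\subsection{Words without large self-matchings}
A \emph{self-matching} of size $s$ in an interval of positions of a word $U$ consists of indices $i_1<\cdots<i_s$ and $j_1<\cdots<j_s$ in that interval, with $i_t\ne j_t$ and $U_{i_t}=U_{j_t}$ for every $t$. The next lemma is a variant of the existence results for synchronization strings in~\cite{HS,CHLSW}. We include its short proof.

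\begin{lemma}\label{lem:sync}
There is a constant $\delta>0$ such that, for every $M$, some $U\in\bits^M$ has the following property: no interval of any length $\ell\ge1$ contains a self-matching of size at least $(1-\delta)\ell$.
\end{lemma}
\begin{proof}
If $\ell<1/\delta$, such a matching would have size $\ell$, which forces $i_t=j_t$. For the longer intervals, choose $U$ uniformly. The map $i_t\mapsto j_t$ is increasing and has no fixed point, so its graph is a union of paths. A given choice of indices is therefore a self-matching with probability $2^{-s}$. For small $\delta$, an interval of length $\ell$ fails with probability at most
\[
 \Bigl(\sum_{i\le\delta\ell}\binom\ell i\Bigr)^22^{-(1-\delta)\ell}\le2^{-\ell/2}.
\]
It meets at most $2\ell\ell'$ intervals of length $\ell'$. For small $\delta$ we also have
\[
 \prod_{\ell'\ge1/\delta}\bigl(1-2^{-\ell'/4}\bigr)^{2\ell\ell'}\ge2^{-\ell/4}.
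\]
The Lov\'asz local lemma~\cite[Lemma 5.1.1]{AS}, with weight $2^{-\ell/4}$ on intervals of length $\ell$, gives a word in which no interval fails.
\end{proof}

\subsection{A bijection that preserves multiplicities}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $W\in\{01,001\}$ and $M$ with $n=2M+|W|+1$. Take $U$ from Lemma~\ref{lem:sync}, and put
\[
 y=U\,W\,U^{\rev}\,0,\qquad y'=U\,W^{\rev}\,U^{\rev}\,0.
\]
These words are different and are not complements. Write $y'=P0$, so that $y^{\rev}=0P$. The equality $P0=0P$ would make $P$ constant, and $P0=1\overline P$ would make it alternating. Either would give $U$ a self-matching of size $M-2$. Hence $y$ and $y'$ are inequivalent for large $n$. For every $1\le i\le M$, reversing the block of positions $[i,n-i]$ turns $y$ into $y'$.

Let $k\le\delta M/20$. Consider a pair $(x,\pi)$, where $x\in\bits^{n+k}$ and $\pi$ embeds $y$ in $x$. Let $b_j=\pi(j+1)-\pi(j)-1$ be the sizes of its gaps, and put $d_j=b_j+b_{n-1-j}$ for $1\le j<M$. Then $\sum_jd_j\le k$. Call $i$ \emph{quiet} if
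\begin{equation}\label{eq:quiet}
 \sum_{j=s-1}^{t}d_j\le\delta(t-s+1)\qquad\text{whenever }2\le s\le i\le t\le M-1.
\end{equation}
The indices that are not quiet are covered by intervals $[s,t]$ violating~\eqref{eq:quiet}. In a minimal subcover each index lies in at most two intervals, so each $d_j$ is counted at most four times. At most $4k/\delta\le M/5$ indices are therefore not quiet. For large $M$, let $i$ be the least quiet index in $[M/3,2M/3]$.

We claim that every embedding $\pi^*$ of $y$ in $x$ has $\pi^*(i)=\pi(i)$. Otherwise, let $[s,t]$ be the maximal subinterval of $[1,M]$ containing $i$ on which the two embeddings differ at every index. Let $\ell$ be its length. If $s=1$ or $t=M$, then $\ell\ge M/3$, and both images of $[s,t]$ lie in $[s,t+k]$. In the other case both images lie strictly between $\pi(s-1)$ and $\pi(t+1)$, and~\eqref{eq:quiet} applies. In either case the two images lie in a set of at most $(1+\delta)\ell$ positions. They share at least $(1-\delta)\ell$ positions, which gives a forbidden self-matching of $U$. The mirror argument in $U^{\rev}$ gives $\pi^*(n-i)=\pi(n-i)$.

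Thus $e(y,x)$ is the product of three embedding counts: before $\pi(i)$, between $\pi(i)$ and $\pi(n-i)$, and after $\pi(n-i)$. Reverse the block $[\pi(i),\pi(n-i)]$ of $x$, together with its selected positions. This gives a pair $(x',\pi')$ for $y'$. The operation exchanges $b_j$ with $b_{n-1-j}$ inside the block, so it preserves every $d_j$ and hence the index $i$. The same rule applied to pairs for $y'$ is therefore its inverse.

The factorization holds equally for $e(y',x')$. Its outer factors are unchanged, and in its middle factor both words have been reversed. Hence $e(y',x')=e(y,x)$. Counting the pairs of multiplicity $t$ gives $tB_k(y;t)=tB_k(y';t)$ for all $t\ge1$, and the counts at $t=0$ then agree as well. We may take $c_0=\delta/50$.
\end{proof}

\section{Input entropies and open questions}
\subsection{R\'enyi entropies}
The expansion used below follows the moment method of~\cite{FSV,Hidden}.

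\begin{proof}[Proof of Corollary~\ref{cor:renyi}]
For the first part, fix $n$, let $x$ be uniform in $\bits^N$, and put
\[
 \Omega_y=\frac{2^ne(y,x)}{\binom Nn}-1\in[-1,2^n].
\]
At fixed $n$, $N$ and $\alpha$, the entropy $H_k^\alpha(y)$ is an injective function of $\Ex(1+\Omega_y)^\alpha$. Grouping $r$-tuples of index sets by the size of their union shows that $\Ex\,e(y,x)^r$ is a polynomial in $N$ with rational coefficients. Hence $\Ex\,\Omega_y^r$ is a rational function of $N$ over $\Q$.

The variable $\Omega_y$ has mean zero, and changing one bit of $x$ changes it by at most $2^nn/N$. The bounded-difference inequality gives $\Ex|\Omega_y|^r=O_{n,r}(N^{-r/2})$. On $[-1,2^n]$, the function $(1+t)^\alpha$ differs from its Taylor polynomial of degree $2J-1$ by $O_{n,\alpha,J}(t^{2J})$. Consequently there are polynomials $c_{y,j}\in\Q[\alpha]$ such that, for all $\alpha>0$ and $J\ge1$,
\begin{equation}\label{eq:expansion}
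 \Ex(1+\Omega_y)^\alpha=\sum_{j<J}c_{y,j}(\alpha)N^{-j}+O_{n,\alpha,J}(N^{-J}).
\end{equation}

Suppose that $c_{y,j}=c_{y',j}$ for all $j$. At each positive integer $\alpha$, the left sides of~\eqref{eq:expansion} for $y$ and $y'$ are then rational functions with the same expansion, so they coincide. All moments of the two embedding counts agree at every length, and hence so do the histograms. By Theorem~\ref{thm:main}, the words are equivalent.

For each inequivalent pair we can thus choose a nonzero polynomial $c_{y,j}-c_{y',j}$. Let $\mathcal A_n$ consist of $1$ and the roots of these finitely many polynomials. For positive $\alpha\notin\mathcal A_n$, the expansions of any two inequivalent words differ, so their entropies differ for all large $N$.

For the second part, the entropy of order $1+1/D$ determines
\[
 \sum_{t\ge1}tB_k(y;t)\,t^{1/D}.
\]
Every multiplicity $t$ is less than $2^{n+k}\le2^D$, so none is divisible by the $D$th power of a prime. By Besicovitch's theorem~\cite{Besicovitch}, the positive $D$th roots of distinct positive integers with this property are linearly independent over $\Q$. The sum therefore determines $B_k(y)$, and Theorem~\ref{thm:main}(2) applies.
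\end{proof}

\subsection{Shannon entropy and the least radius}
Corollary~\ref{cor:renyi} covers orders arbitrarily close to one, but not order one itself. The Shannon entropy is determined by the integer $\prod_{t\ge1}t^{tB_k(y;t)}$, as observed in~\cite{MZ}. We do not know how to recover the sums~\eqref{eq:balance} from these products. There is also a gap between the radii in Theorems~\ref{thm:main} and~\ref{thm:lower}. We expect the following.

\begin{conjecture}
Two binary words of the same length with equal Shannon input entropies at every deletion radius are equivalent. There is also an absolute constant $C$ such that the histograms at radii $k\le Cn$ determine every $y\in\bits^n$ up to equivalence.
\end{conjecture}

By Theorem~\ref{thm:lower}, a proof of the first assertion must use radii that grow at least linearly with $n$. The analogue of Theorem~\ref{thm:main} for larger alphabets is not addressed here. The binary alphabet enters in~\eqref{eq:inverse}, where the average of two generators is inverted by a single geometric sum.

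\begingroup
\small\raggedright
\begin{thebibliography}{99}
\bibitem{AS} N. Alon and J. H. Spencer, \emph{The probabilistic method}, 4th ed., Wiley, 2016.
\bibitem{Clustering} A. Atashpendar, M. Beunardeau, A. Connolly, R. G\'eraud, D. Mestel, A. W. Roscoe and P. Y. A. Ryan, \emph{From clustering supersequences to entropy minimizing subsequences for single and double deletions}, arXiv:1802.00703.
\bibitem{Hidden} A. Atashpendar, D. Mestel, A. W. Roscoe and P. Y. A. Ryan, \emph{A proof of entropy minimization for outputs in deletion channels via hidden word statistics}, arXiv:1807.11609.
\bibitem{ARR} A. Atashpendar, A. W. Roscoe and P. Y. A. Ryan, \emph{Information leakage due to revealing randomly selected bits}, Security Protocols XXIII, Springer, 2015.
\bibitem{Besicovitch} A. S. Besicovitch, \emph{On the linear independence of fractional powers of integers}, J. London Math. Soc. \textbf{15} (1940), 3--6.
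\bibitem{Bodin} A. Bodin, \emph{Reducibility of rational functions in several variables}, Israel J. Math. \textbf{164} (2008), 333--347.
\bibitem{Bruda} G. Bruda, \emph{Enumerating binary words restricted by subsequence frequency}, arXiv:2607.02578.
\bibitem{CHLSW} K. Cheng, B. Haeupler, X. Li, A. Shahrasbi and K. Wu, \emph{Synchronization strings: highly efficient deterministic constructions over small alphabets}, Proc. ACM--SIAM Symposium on Discrete Algorithms, 2019.
\bibitem{Claesson} A. Claesson, \emph{Subword counting and the incidence algebra}, arXiv:1502.03065.
\bibitem{FSV} P. Flajolet, W. Szpankowski and B. Vall\'ee, \emph{Hidden word statistics}, J. ACM \textbf{53} (2006), 147--183.
\bibitem{Fulton} W. Fulton, \emph{Intersection theory}, 2nd ed., Springer, 1998.
\bibitem{HS} B. Haeupler and A. Shahrasbi, \emph{Synchronization strings: codes for insertions and deletions approaching the Singleton bound}, Proc. ACM Symposium on Theory of Computing, 2017.
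\bibitem{IK} H. Iwaniec and E. Kowalski, \emph{Analytic number theory}, American Mathematical Society, 2004.
\bibitem{MZ} H. Ma and W. Zhang, \emph{Maximal input entropy for binary two-deletion and two-insertion channels}, arXiv:2611.01064.
\bibitem{Magnus} W. Magnus, \emph{Beziehungen zwischen Gruppen und Idealen in einem speziellen Ring}, Math. Ann. \textbf{111} (1935), 259--280.
\bibitem{MS} K. Menon and A. Singh, \emph{Subsequence frequency in binary words}, Discrete Math. \textbf{347} (2024); arXiv:2306.07870. Statement numbers refer to the arXiv version.
\bibitem{Moreno} C. J. Moreno and O. Moreno, \emph{Exponential sums and Goppa codes: I}, Proc. Amer. Math. Soc. \textbf{111} (1991), 523--531.
\bibitem{PinSilva} J.-\'E. Pin and P. V. Silva, \emph{A noncommutative extension of Mahler's theorem on interpolation series}, European J. Combin. \textbf{36} (2014), 564--578.
\bibitem{Singhvi} S. Singhvi, O. Sabary, D. Bar-Lev and E. Yaakobi, \emph{Conditional entropies of $k$-deletion/insertion channels}, arXiv:2407.10026.
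\end{thebibliography}
\endgroup
\end{document}
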